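# Perpetual Feature Evolvable Learning with Minimax Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

In feature evolvable learning, the features of a data stream are replaced from time to time, and the outgoing and incoming features are seen together only during a short overlap. We ask how accurate a learner can remain when the replacements never stop, and how much a close relationship between successive feature spaces is worth. For kernel models under the squared loss, we determine the minimax risk up to logarithmic factors. The rate depends jointly on the number of evolutions, the overlap length $m$, the stage length $T$, the label frequency, the approximation error, and a spectral form $\varepsilon$ of the Kernel Ortho-Mapping (KOM) discrepancy. For an exactly representable target and $T\ge m$, each evolution costs an error of order $\varepsilon^{4/5}(m^2T)^{-1/5}$, $\varepsilon/\sqrt m$ or $1/m$, according to the size of $\varepsilon$. On a fully labeled stream, the past helps only if $m$ exceeds $\sqrt T$. The long-run risk is then $(mT)^{-1/3}$ for arbitrary feature spaces, and it falls to $1/m+(mT)^{-2/5}$ as $\varepsilon\to0$. The lower bounds hold for every learner, and a one-pass algorithm attains the upper bounds.

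## 1. Introduction

A learning system may outlive the devices that feed it. Sensors wear out and encoders are retrained, so the same underlying instances are described by one feature space after another. Usually the old and new devices run side by side for a short period, which is the only direct link between their feature spaces.

Feature evolvable learning uses this period to carry a model across the change (Hou et al., 2017; 2021; Zhang et al., 2020). Xing et al. (2025) singled out two basic questions: how to measure the relationship between two feature spaces, and how to profit from it. They proposed the KOM discrepancy, and gave a one-pass method with a regret bound that improves as the discrepancy decreases.

These analyses treat one replacement at a time and give upper bounds. They leave open whether a small discrepancy is needed, and whether the knowledge in a model can survive a long sequence of replacements. The two issues are linked. We will see that the discrepancy does not affect the minimax rate of one evolution, whereas it controls the rate at which knowledge is lost over many.

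This work gives a minimax theory of repeated feature evolution, with the following contributions:

- We determine the optimal risk, up to logarithmic factors, for any number of evolutions and any label frequency (Theorem 3.2). The rate is dimension-free. Against adaptive environments it is exact up to absolute constants when $T=O(m)$.
- We prove the lower bounds for all learners, with no restriction on memory or computation (Theorem 3.3). We also show that the usual model-reuse steps can be polynomially suboptimal (Proposition 3.4).
- We develop the one-pass Relay algorithm, which attains the rate without estimating any map between feature spaces (Theorem 4.3).

Section 2 describes the setting, Section 3 presents the rate and the lower bounds, Section 4 develops Relay, and Section 5 concludes. All proofs are in the appendices.

## 2. Preliminaries

**Repeated feature evolution.** Instances $\omega$ are drawn from an unknown distribution $P$. They have labels $y\in[-1,1]$ with regression function $f(\omega)=\mathbb E[y\mid\omega]$. The $k$-th generation of features, composed with its kernel mapping, is a map $\varphi_k$ from instances to the unit ball of a separable infinite-dimensional Hilbert space $\mathbb H$. The learner sees values of these maps, but neither $\omega$ nor the maps themselves. It starts from a model $w_0$ and, for $k=1,\dots,K$, goes through two stages:

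- Evolving stage $k$: it receives $(\varphi_{k-1}(\omega),\varphi_k(\omega))$ for $m\ge1$ fresh instances.
- Stable stage $k$: it receives $\varphi_k(\omega)$ for $T\ge0$ fresh instances.

Each label is revealed independently with probability $\beta\in[0,1]$, so a generation brings $n=\beta(m+T)$ labels on average. At the end, the learner outputs any measurable function $h$, with risk $\mathbb E(h(\varphi_K(\omega))-f(\omega))^2$. Our $m$ and $T$ correspond to $T_e$ and $T_1,T_2$ of Xing et al. (2025), whose streams have $\beta=1$.

**Kernel models.** Define $A_k:\mathbb H\to L^2(P)$ by $A_kw=\langle w,\varphi_k(\cdot)\rangle$. We assume that every generation can express the target up to an error $\eta\in[0,1]$, and that the initial model does so:
$$\min_{\|w\|\le1}\|f-A_kw\|\le\eta\quad(0\le k\le K),\qquad \|f-A_0w_0\|\le\eta. \tag{1}$$

**Environments.** An *oblivious* environment fixes all the maps in advance. An *adaptive* environment may choose $\varphi_k$ after seeing the instances that precede evolving stage $k$, as happens when new features are designed from past data. Both may be randomized, while $P$ and $f$ stay fixed.

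We write $\lesssim$ and $\asymp$ for relations that hold up to absolute constants, and we set $1/0=\infty$. Norms and inner products of functions are those of $L^2(P)$.

## 3. On the Limits of Feature Evolution

### 3.1. Characterizing the Minimax Risk

We use the population KOM discrepancy of Xing et al. (2025) together with its operator-norm version.

**Definition 3.1.** With $U$ ranging over the orthogonal operators on $\mathbb H$, the KOM discrepancy and the spectral KOM discrepancy are
$$\mathcal E(\varphi,\varphi')=\inf_U\big(\mathbb E\|U\varphi-\varphi'\|^2\big)^{1/2},\qquad \mathcal E_{\rm sp}(\varphi,\varphi')=\inf_U\sup_{\|w\|\le1}\big(\mathbb E\langle w,U\varphi-\varphi'\rangle^2\big)^{1/2}.$$

Clearly $\mathcal E_{\rm sp}\le\mathcal E\le2$. An environment is *admissible* if it satisfies (1) and $\mathcal E_{\rm sp}(\varphi_{k-1},\varphi_k)\le\varepsilon$ for all $k$. Let $R^{\rm ob}\le R^{\rm ad}$ be the minimax risks over admissible oblivious and adaptive environments. Put
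$$\mu_0=\max\{\eta^2,1/m\},\qquad V=m^2(m+T),\qquad \Gamma=\min\big\{\mu_0,\ \varepsilon\sqrt{\mu_0}+\varepsilon^{4/5}V^{-1/5}\big\},$$
$$\Psi(J)=\mu_0+(J/V)^{1/3}+J\Gamma,\qquad \Psi_\infty=\mu_0+(nV)^{-1/5}+(\Gamma/n)^{1/3},$$
with $\Psi_\infty=\infty$ if $n=0$. Our main result is the following.

**Theorem 3.2.** *Let $r=3+\lfloor\log_2\max\{1,\min(T/m,K)\}\rfloor$ and*
$$\mathcal R=\eta^2+\min\big\{1,\ n^{-1/2},\ \Psi(K),\ \Psi_\infty\big\}.$$
*For all $K,m,T,\beta,\eta,\varepsilon$, we have*
$$\mathcal R\lesssim R^{\rm ad}\lesssim r^4\,\mathcal R\qquad\text{and}\qquad R^{\rm ob}\gtrsim \mathcal R/\ln(em).$$
*If $\mathcal E$ replaces $\mathcal E_{\rm sp}$ in the definition of admissibility, the upper bound always holds, and the lower bounds hold whenever $\beta=0$, $\varepsilon=0$ or $\varepsilon\ge2$.*

Appendix C derives this from Theorems 3.3 and 4.3. The nontrivial terms in the minimum correspond to three strategies. Relearning from scratch gives $n^{-1/2}$, carrying the initial model gives $\Psi(K)$, and pooling the labels of many generations gives $\Psi_\infty$.

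The quantity $\Gamma$ is the price of one evolution. For $\eta=0$ and $T\ge m$, it has three regimes:

| Discrepancy | Order of $\Gamma$ |
|---|---|
| $\varepsilon\le\sqrt m/T$ | $\varepsilon^{4/5}(m^2T)^{-1/5}$ |
| $\sqrt m/T\le\varepsilon\le1/\sqrt m$ | $\varepsilon/\sqrt m$ |
| $\varepsilon\ge1/\sqrt m$ | $1/m$ |

We draw three consequences for this case, ignoring logarithmic factors.

- *When the relationship matters.* Since $\Psi(1)\asymp1/m$, the discrepancy is irrelevant for one evolution. Over many evolutions it matters only below $1/\sqrt m$.
- *Fully labeled streams.* If $m\le\sqrt T$, no learner improves on the from-scratch rate $T^{-1/2}$, even when $\varepsilon=0$. If $m\ge\sqrt T$, the risk as $K\to\infty$ is $1/m+(mT)^{-2/5}+(\Gamma/T)^{1/3}$. This equals $(mT)^{-1/3}$ for arbitrary feature spaces.
- *Unlabeled streams.* A model can be kept within a small constant error for about $\min\{m^2T,1/\Gamma\}$ evolutions, and no longer.

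### 3.2. Lower Bounds for All Learners

**Theorem 3.3.** *For every integer $1\le J\le K$,*
$$R^{\rm ad}\gtrsim\eta^2+\min\{1,(nJ)^{-1/2},\Psi(J)\}.$$
*The same bound holds for $R^{\rm ob}$ with $\Gamma$ replaced by $\Gamma/\ln(em)$. Both bounds hold under the constraint on $\mathcal E$ if $\beta=0$, $\varepsilon=0$ or $\varepsilon\ge2$.*

The proof is in Appendix A, and its idea is as follows. A region of probability $p$ can be moved from one feature coordinate to another in $\sqrt p/\varepsilon$ evolutions. We move it among about $pm$ nuisance coordinates. There, each evolution blurs its orientation by a variance of order $1/(p^3V)$, whatever the learner does. After $p^3V$ evolutions the orientation is lost, and we merge the region into a coordinate of unknown sign. Then we repeat with a new region. Equating the two durations gives $p=(\varepsilon V)^{-2/5}$, and hence the exponent $4/5$.

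Existing model-reuse steps can lose $1/m$ per evolution even when $\Gamma=0$.

**Proposition 3.4.** *Let $\beta=0$. There is an environment with $\eta=0$ and $\varphi_0=\dots=\varphi_K$ for which the following holds. Suppose that $w_k=M_kw_{k-1}$, where $M_k$ depends only on evolving stage $k$ and fresh randomness. Suppose also that its conditional mean given that stage is a contraction with range in the span of the stage's new feature vectors. Then $\mathbb E\|A_Kw_K-f\|^2\gtrsim\min\{1,K/m\}$.*

The proof is in Appendix A.5. On this environment, the hypothesis covers ridge regression and the minimum-norm least-squares map (cf. Hou et al., 2017). It also covers the ortho-mapping in Eqn. (11) of Xing et al. (2025), when its null singular directions are dropped or completed uniformly at random.

**Relevant to previous analyses**

The KOM discrepancy coincides with the Procrustes, or Bures, distance between representations (Harvey et al., 2023). Maystre et al. (2025) bound this distance through Gram matrices. Kwon and Ham (2026) give nonparametric risk bounds for one transfer through unlabeled pairs. Hu et al. (2022) discuss the accumulation of alignment errors over embedding versions, and a recent preprint (arXiv:2612.15840) compares regression and Procrustes transport across encoder updates.

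Repeated fitting to a model's own predictions has been analyzed for ridge and ridgeless regression in a fixed feature space (Mobahi et al., 2020; Dohmatob et al., 2024; Wu et al., 2026). It has also been analyzed for self-training under a drifting distribution (Kumar et al., 2020; Wang et al., 2022). Theorem 3.2 differs in that the feature space changes, and in that it identifies the best risk over all learners as a function of the size of the change.

Our proofs borrow several classical ideas. The algorithm builds on averaged least-mean-squares (Bach & Moulines, 2013), $L_2$ boosting (Bühlmann & Yu, 2003), and variance reduction around an anchor (Johnson & Zhang, 2013). The lower bound uses an argument of van Trees type (Gill & Levit, 1995) and Assouad's block reduction (Tsybakov, 2009). It also draws on the loss of phase information in group synchronization (Abbe et al., 2018) and on strong stationary times (Aldous & Diaconis, 1986).

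## 4. The Relay Approach

Relay keeps two models. The *deployed* model $h_k$ is smoothed and makes the predictions. The *carried* model $w_k$ is only lightly damped, because it has to teach the next generation. Within generation $k$ we write
$$A=A_k,\qquad \Sigma=A^*A,\qquad L=AA^*,\qquad S=\lambda(L+\lambda)^{-1}.$$

**i) Fitting a gradually raised target**

The routine $\mathrm{Ramp}_\lambda$ takes $N$ steps of size $\tau=1/(N\lambda)$. Each step uses a batch of $b$ fresh instances with responses $\tilde y$. Starting from $v_0=0$, it computes
$$v_t=v_{t-1}+\frac\tau b\sum_{\text{batch }t}\Big(\frac tN\,\tilde y-\langle v_{t-1},\varphi_k\rangle\Big)\varphi_k,\qquad\text{and returns}\qquad \bar v=\frac2{N+1}\sum_{t=1}^Nv_{t-1}.$$
The factor $t/N$ keeps the residual, and hence the noise, small throughout the run.

**Lemma 4.1.** *Let $N\lambda\ge2$, $\mathbb E[\tilde y\mid\omega]=g(\omega)$ and $\mathbb E(\tilde y-g(\omega))^2\le\sigma^2$. Then $A\bar v=(I-Q)g+A\xi$, where $\mathbb E\xi=0$ and $Q=q(L)$ for a function $q$ depending only on $(\lambda,N)$. Moreover,*
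$$S\preceq Q\preceq3S,\qquad Q\preceq I,\qquad \mathbb E\|(\Sigma+\lambda)\xi\|^2\le\frac{128\|Sg\|^2+32\sigma^2}{Nb}.$$

**ii) Handing the model over**

The routine $\mathrm{Boost}(g)$ starts from $p_0=0$ and computes $p_j=p_{j-1}+\mathrm{Ramp}_\lambda(g-Ap_{j-1})$ for $j=1,\dots,r$, using exact function values as responses. With $\kappa=2^{3-r}$, it returns
$$\theta p_1+(1-\theta)\big(\kappa p_3+(1-\kappa)p_r\big).$$
We write $\mathrm{Boost}_{\rm e}$ for a run on the evolving stage with $b=1$, and $\mathrm{Boost}_{\rm s}$ for a run on the stable stage with $b=1/\kappa$. For the teacher $g=A_{k-1}w_{k-1}$, we compute
$$u^{(1)}=\mathrm{Boost}_{\rm e}(g),\qquad u^{(i+1)}=\mathrm{Boost}_{\rm s}(Au^{(i)})+\mathrm{Boost}_{\rm e}(g-Au^{(i)})\quad(1\le i\le r-3). \tag{2}$$
The scarce pairs are thus spent only on what the current student fails to explain.

**iii) Incorporating labels**

We fit a model $z_k$ by $\mathrm{Ramp}_\nu$, with response $y/\beta$ on labeled instances and $0$ on the others. It enters the carried model with a weight $s$.

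Given a horizon $J\in[1,K]$ and $s\in\{0,1/J\}$, the parameters are
$$\mu'=\max\big\{\mu_0,\min\{(J/V)^{1/3},(\varepsilon V)^{-2/5}\}\big\},\qquad N=\Big\lfloor\frac m{2r^2}\Big\rfloor,\qquad \lambda_0=\frac{10^4r}N,\qquad \mu=6\lambda_0m\mu',$$
and $\nu=\max\{\mu,\sqrt{s/n}\}$ if $s>0$. In the *far case* $192\varepsilon>\sqrt{\mu'}$, we set $\lambda=\mu$. In the remaining *near case*, we set
$$\lambda=\max\{\lambda_0,32\varepsilon\sqrt\mu\},\qquad \gamma=\kappa\lambda^3/\mu^2+16\varepsilon\sqrt\mu,\qquad\theta=\gamma/\lambda,$$
so that $\gamma\le\lambda\le\mu/6$.

---

**Algorithm 1** The Relay method

For $k=1,\dots,K$:

1. Let $g=A_{k-1}w_{k-1}$. Deploy $h_k=\mathrm{Ramp}_\mu(g)$, fitted on $N$ pairs.
2. Set $u_k=h_k$ in the far case, and $u_k=u^{(r-2)}$ from (2) in the near case.
3. If $s>0$, fit $z_k$ on all unused instances of generation $k$, one per step.
4. Set $w_k=(1-s)u_k+sz_k$.

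---

Every call consumes its own instances. Steps 1 and 2 use at most $r^2N\le m/2$ pairs and $(r-3)rN/\kappa\le T/2$ stable instances, so at least $(m+T)/2$ instances remain for step 3.

The algorithm makes one pass and stores no instance. In the far case, or when $r=3$, it keeps $O(1)$ weight vectors. Otherwise, each $\mathrm{Boost}_{\rm e}(g-Au)$ is an affine function of $u$, whose coefficients are accumulated online before $u$ is known. This takes $O(r)$ square matrices of the feature dimension, the same kind of summary that Xing et al. (2025) keep.

**Theoretical guarantee**

Noise in low-variance directions is erased by the next hand-over, so our potential discounts it. Define
$$W_k=(A_kA_k^*+\lambda)(A_kA_k^*+\mu)^{-1},\qquad \Phi_k(g)=\big\langle W_k^rf-g,\ W_k(W_k^rf-g)\big\rangle .$$
Let $\Delta=12\mu$ in the far case, and $\Delta=171\gamma+16(r+2)^2\varepsilon\sqrt\mu$ in the near case.

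**Lemma 4.2.** *Let $m\ge2r^2$ and $g=A_{k-1}w_{k-1}$. Conditionally on $\varphi_k$ and the past,*
$$\mathbb E\,\Phi_k(A_ku_k)\le\Phi_{k-1}(g)+\Delta\qquad\text{and}\qquad \mathbb E\|A_kh_k-f\|^2\lesssim\Phi_{k-1}(g)+\Delta+r\mu .$$

**Theorem 4.3.** *Let $m\ge2r^2$. In every admissible adaptive environment, and for every $k\le K$,*
$$\mathbb E\|A_kh_k-f\|^2\lesssim\begin{cases}r^4\Psi(K)&\text{if } s=0\text{ and }J=K,\\ r^4\Psi(J)+(nJ)^{-1/2}&\text{if } s=1/J\text{ and }n>0.\end{cases}$$

The second bound says that Relay pools the labels of $J$ generations as if they shared one feature space, at a cost of $r^4\Psi(J)$. The proofs for this section are in Appendix B.

## 5. Conclusion

We have determined, up to logarithmic factors, how accurate a kernel model can remain under repeated feature evolution, and we have given a one-pass algorithm with this accuracy. Several questions remain. We do not know the exact logarithmic factors. Relay takes $\varepsilon$ and $\eta$ as inputs, and our analysis is specific to the squared loss. Finally, with labels and intermediate $\varepsilon$, our lower bound is proved for $\mathcal E_{\rm sp}$ only, and the stronger constraint on $\mathcal E$ may permit a smaller risk there.

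## A. Proofs for the Lower Bounds

The notation of this appendix is independent of Section 4.

### A.1. Instances, Features and Labels

Fix $J\le K$ and put $B=\max\{1,\lceil6\sqrt{nJ}\rceil\}$. The features stay constant until the last $J$ evolutions, which we renumber $1,\dots,J$.

Take $p>0$ and an integer $N\ge1$ with $Np\le1/B$. There are $B$ *blocks*, each consisting of $N$ *clusters* of probability $p$. Outside the clusters, $f$ and all features vanish. Each instance also carries an independent complex Gaussian vector
$$x=(a,\zeta)\in\mathbb C\times\mathbb C^d,\qquad a\sim\mathcal{CN}(0,1),\quad\zeta\sim\mathcal{CN}(0,I_d/d),\quad d=\lceil8pm\rceil+2,$$
with $a$ and $\zeta$ independent. Let $\chi(x)=\operatorname{Re}a/\|x\|$. On the clusters we set $f=\chi/(2\sqrt B)$, and all labels take values $\pm1$. By Jensen's inequality,
$$\mathbb E\chi^2\ge\tfrac12\,\mathbb E\frac{|a|^2}{|a|^2+1}\ge\tfrac14\Pr(|a|\ge1)\ge\tfrac1{12}.$$

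Each block owns a copy of the real Hilbert space $\mathbb R\times\mathbb R\times\mathbb C^{1+d}$, and these copies are orthogonal in $\mathbb H$. On its clusters,
$$\varphi_k=\big(\alpha_1\chi,\ \sigma\alpha_2\chi,\ \alpha_3U_kx/\|x\|\big). \tag{3}$$
Here $\sigma$ is a uniform sign and $U_k$ is unitary, both belonging to the block. The probability vector $(\alpha_1,\alpha_2,\alpha_3)$ depends on the cluster and on $k$. In each generation, at most one cluster per block has $\alpha_3>0$. Each block is run using only its own instances and its own randomness, so the blocks are independent given the cluster memberships.

Let $e_0$ be the first basis vector of $\mathbb C^{1+d}$. The model with component $(1,\sigma,U_ke_0)/(2\sqrt B)$ in each block has norm below $1$ and represents $f$ exactly. In the *blank variant*, the third coordinate of (3) is replaced by $0$, and the error of this model is at most $\sqrt p/2$. We always start with $\alpha_2=0$ and $U_0=I$, so that $w_0$ with components $(1,0,e_0)/(2\sqrt B)$ satisfies (1) and is non-random.

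In each construction, some clusters of a block end up *lost*. This means that on these clusters $\varphi_J$ is one and the same function of a rotated vector $\tilde x=(\tilde a,\tilde\zeta)$, distributed as $x$, while
$$\chi(x)=\operatorname{Re}(Z\tilde a)/\|\tilde x\|$$
for a hidden unit complex number $Z$. Project $2\sqrt B\,h(\varphi_J)$ in $L^2$ onto the functions $\operatorname{Re}(z\tilde a)/\|\tilde x\|$, $z\in\mathbb C$. Let $\hat Z$ be the point of the unit disc closest to the resulting $z$. The block then contributes at least $Np\Lambda/(48B)$ to the error, where
$$\Lambda=(\text{fraction of its clusters that are lost})\cdot|Z-\hat Z|^2\in[0,4].$$

**Lemma A.1.** *Suppose that each block has $\mathbb E\Lambda\ge1/2$ when its labels in generations $1,\dots,J$ are replaced by fair coins. Then the risk with the true labels is at least $Np/192$.*

*Proof.* Our environments do not use labels. On average, at most $nJ/B$ labels are replaced. Each contributes at most $f^2\le1/(4B)$ to the Kullback–Leibler divergence between the two joint laws. By Pinsker's inequality, their total variation distance is at most $\sqrt{nJ/8}/B\le1/16$. Hence $\mathbb E\Lambda\ge1/4$ with the true labels, and we sum over the blocks. $\square$

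From now on we fix one block and replace its labels in this way.

### A.2. Loss of Phase along a Chain

Let $U_1,\dots,U_J$ be independent Haar unitaries. Suppose that a cluster has $\alpha_3=1$ in generations $k_0,\dots,k_0+2H$. We call the generations $k_0+1,k_0+3,\dots,k_0+2H-1$ its *links*. For a link $k$, the cluster's instances in evolving stage $k$, stable stage $k$ and evolving stage $k+1$ are called *left*, *middle* and *right*. Different links involve disjoint stages.

For the $\ell$-th link, draw an independent $g_\ell=\operatorname{diag}(e^{it_\ell},\mathbf V_\ell)$, with $t_\ell$ uniform on the circle and $\mathbf V_\ell$ Haar in $U(d)$. Let $\Pi_k=g_1g_2\cdots$ be the product over the links at generations before $k$. Write $x=\Pi_k\tilde x$ for the cluster's instances in the two stages numbered $k$. Write $\tilde U_k=U_k\Pi_k$ whenever the cluster has $\alpha_3>0$.

By invariance, the variables $\tilde x,\tilde U_k$ have the same joint law as $x,U_k$, and they are independent of the $g_\ell$. In generation $k$ we have $U_kx=\tilde U_k\tilde x$, except that $U_kx=\tilde U_kg_\ell\tilde x$ for the right instances of a link.

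We reveal to the learner the following information $\mathcal O$, for all clusters of the block:

- all cluster memberships, all $\tilde x$ except those of middle instances, and $\tilde U_k$ for the generations that are not links;
- at each link, unless the variant is blank, the vectors $U_kx$ of its left, middle and right instances, together with a vector $e$ defined below.

The third coordinates of all observed features are functions of $\mathcal O$. Before a cluster's first link, $\chi(x)=\chi(\tilde x)$. After its last link, $\chi(x)=\operatorname{Re}(e^{i\bar t}\tilde a)/\|\tilde x\|$, where $\bar t=\sum_\ell t_\ell$.

Let $\mathcal O_\ell$ consist of what is revealed at link $\ell$ and the $\tilde x$ of its left and right instances. The pairs $(t_\ell,\mathcal O_\ell)$ of a cluster are built from disjoint sets of independent variables. Hence they are independent. For the same reason, given $\mathcal O$, all the $t_\ell$ of the block are independent, and $t_\ell$ has its conditional law given $\mathcal O_\ell$. We call a link *good* if this law has a $C^1$ density $u$ with $\int u'^2/u\le\mathcal I$.

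**Lemma A.2.** *A link is good with probability at least $1/4$ in each of these cases:*

*(a) the variant is blank and $\mathcal I=1$;*

*(b) $p\le1/(2m)$ and $\mathcal I=1$;*

*(c) $p\ge1/m$ and $\mathcal I=4\cdot10^4p^3V$.*

*Proof.* Let $M$ be the total number of left and right instances. The conditional law is uniform in case (a). It is also uniform when $M=0$, which in case (b) has probability $(1-p)^{2m}\ge1/4$.

In case (c), Markov's inequality gives $\Pr(M\le4pm)\ge1/2$. Condition on the memberships, with $1\le M\le4pm$, so that $d\ge2M+2$.

*The conditional law.* Let $X$ be the matrix of the revealed left and right vectors, let $Y_1,\dots,Y_{M'}$ be the middle ones, and let $F=\tilde U_ke_0$. By invariance, $(X,Y,\tilde U_k)$ is independent of $g_\ell$. Given $\tilde U_k$, the revealed vectors are i.i.d. with density proportional to
$$\exp\big(-d\|v\|^2+(d-1)|F^*v|^2\big),$$
which depends on $\tilde U_k$ only through $F$.

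Consequently, given $(X,Y,F,t_\ell)$, the left $\tilde\zeta$'s and the right $\tilde\zeta$'s are the coordinates of the columns of $X$ in two independent uniformly random orthonormal bases of $F^\perp$. Their law depends only on their two Gram matrices. These have entries $X_i^*X_j-\overline{\tilde a_i}\tilde a_j$, so they are functions of $(X,\tilde a)$. We may therefore drop the $\tilde\zeta$'s from the conditioning.

Put $G=X^*X$, $c=X^*F$ and $\rho=1-c^*G^{-1}c$. Then
$$F=XG^{-1}c+\sqrt\rho\,e \tag{4}$$
for a unit vector $e$ orthogonal to the columns of $X$. This is the vector that we reveal, and we do so only when $1\le M\le4pm$.

For fixed $X$ and uniform $F$ on the sphere of $\mathbb C^{1+d}$, the vector $c$ has density proportional to $\rho_+^{d-M}$ and is independent of $e$. Split $c=(c_1,c_2)$ into left and right parts. The revealed $\tilde a$ is the complex conjugate of $(c_1,e^{it_\ell}c_2)$. Given $\mathcal O_\ell$, each candidate value $t$ thus determines $c(t)$, $\rho(t)$ and, through (4), $F(t)$. Since $\|c(t)\|$ is constant, Bayes' rule gives
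$$u(t)\propto\rho(t)_+^{d-M}\prod_{j=1}^{M'}\exp\big((d-1)|F(t)^*Y_j|^2\big).$$
This density is $C^1$ because $d-M\ge2$.

*Its Fisher information.* The expectation of $\int u'^2/u$ is the second moment of $u'/u$ at the true phase, where
$$\frac{u'}u=(d-M)\frac{\rho'}\rho+2(d-1)\sum_j\operatorname{Re}\big(\overline{F^*Y_j}\;F'^*Y_j\big).$$
Since $\|F(t)\|=1$, the number $F^*F'$ is imaginary. Hence only the part of $F'$ orthogonal to $F$ contributes to the sum. Given $(X,F)$, the summands are therefore independent and centered, with variance at most $\|F'\|^2/(2d)$. This gives
$$\mathbb E(u'/u)^2\le d^2\,\mathbb E(\rho'/\rho)^2+2dM'\,\mathbb E\|F'\|^2. \tag{5}$$

Write $G=cc^*+\Xi$. Here $c\sim\mathcal{CN}(0,I_M)$, and $d\Xi$ is an independent $M\times M$ complex Wishart matrix with identity scale and $d$ degrees of freedom. Its inverse moments are (Tulino & Verdú, 2004, Lemma 2.10)
$$\mathbb E\operatorname{Tr}(d\Xi)^{-1}=\frac M{d-M},\qquad \mathbb E\operatorname{Tr}(d\Xi)^{-2}=\frac{Md}{(d-M)^3-(d-M)}.$$
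Thus $\mathbb E\operatorname{Tr}\Xi^{-1}\le2M$ and $\mathbb E\operatorname{Tr}\Xi^{-2}\le8M$.

The Sherman–Morrison formula gives $G^{-1}c=\rho\,\Xi^{-1}c$. Since $c'=(0,-ic_2)$,
$$\rho'/\rho=-2\operatorname{Re}(c'^*\Xi^{-1}c)=-2\operatorname{Re}\big(i\,c_2^*(\Xi^{-1})_{21}c_1\big).$$
Hence $\mathbb E(\rho'/\rho)^2\le4\,\mathbb E\operatorname{Tr}\Xi^{-2}\le32M$. By (4),
$$\|F'\|^2=c'^*G^{-1}c'+\frac{\rho'^2}{4\rho}\le c'^*\Xi^{-1}c'+\frac14(\rho'/\rho)^2,$$
so $\mathbb E\|F'\|^2\le10M$.

Now $d\le11pm$, and $M'$ is independent of $M$ with mean $pT$. By (5), the mean Fisher information given $M\le4pm$ is at most $2\cdot10^4p^3V$. Markov's inequality completes the proof. $\square$

**Lemma A.3.** *In the cases of Lemma A.2, the law $\bar u$ of $\bar t$ given $\mathcal O$ satisfies*
$$\mathbb E\,\mathrm{TV}(\bar u,\mathrm{uniform})\le2e^{-H/(64\mathcal I)}.$$

*Proof.* Let $u$ be the density at a good link, and let $j\ge1$. Choose $t_0$ so that $\int u\cos j(t-t_0)$ equals the modulus $\hat u_j$ of the $j$-th Fourier coefficient. Integration by parts and the Cauchy–Schwarz inequality give
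$$j^2\hat u_j^2=\Big(\int u'\sin j(t-t_0)\Big)^2\le\mathcal I\int u\sin^2j(t-t_0)\le\mathcal I(1-\hat u_j^2).$$
Thus $\hat u_j^2\le(1+j^2/\mathcal I)^{-1}$.

The claim is trivial for $H<16\mathcal I$. Otherwise, by Chernoff's bound, there are $H'\ge H/8\ge2\mathcal I$ good links, except with probability $e^{-H/32}$. The law $\bar u$ is the convolution of the laws at the links. By Parseval's identity and Bernoulli's inequality, its chi-square divergence from the uniform law is then at most
$$2\sum_{j\ge1}(1+j^2/\mathcal I)^{-H'}\le2(1+1/\mathcal I)^{-H'/2}\sum_{j\ge1}\frac{2\mathcal I}{H'j^2}\le4e^{-H'/(4\mathcal I)}.$$
The total variation distance is at most half the square root of this, and so at most $e^{-H/(64\mathcal I)}$. $\square$

### A.3. Three Environments

We verify the hypothesis of Lemma A.1 for three environments. Each of them therefore forces a risk of at least $Np/192$.

**Sign flip.** Let $N=1$, $p\le1/(2m)$, $\alpha_3\equiv1$, and $U_k=\sigma I$ for $k\ge1$. Both discrepancies vanish. The cluster is lost, with $\tilde x=\sigma x$ and $Z=\sigma$. Evolving stage $1$ misses the cluster with probability at least $1/2$, and the data are then independent of $\sigma$. Hence $\mathbb E\Lambda\ge1/2$.

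**Rotation.** Let $N=1$, $p\ge1/m$ and $\alpha_3\equiv1$, and use Section A.2 with $k_0=0$ and $H=\lceil64\mathcal I\ln8\rceil$. We require $2H\le J$. Both discrepancies again vanish. The cluster is lost with $Z=e^{i\bar t}$, and $\hat Z$ is independent of $Z$ given $\mathcal O$. By Lemma A.3,
$$\mathbb E\Lambda\ge1-\mathbb E\big|\mathbb E[Z\mid\mathcal O]\big|^2\ge1-2\,\mathbb E\,\mathrm{TV}(\bar u,\mathrm{uniform})\ge1/2 .$$

**Conveyor.** Let $\varepsilon>0$ and $L=\lceil\sqrt{2p}/\varepsilon\rceil$, and assume one of the cases of Lemma A.2. All clusters start with $\alpha_1=1$. They are processed one after another, each in $2L+2H$ evolutions:

1. The weight moves from $\alpha_1$ to $\alpha_3$ in $L$ equal steps.
2. It stays there for $2H$ evolutions, which creates $H$ links.
3. The cluster is accepted or rejected. In $L$ equal steps, the weight moves to $\alpha_2$ if it is accepted, and back to $\alpha_1$ otherwise.

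We require $N(2L+2H)\le J$. After undoing the $U_k$, consecutive feature maps differ on one cluster per block, by at most $\sqrt2/L$ in norm. Blocks have disjoint supports and orthogonal ranges, so $\mathcal E_{\rm sp}\le\sqrt{2p}/L\le\varepsilon$. If $B=1$, the same bound holds for $\mathcal E$. Accepted clusters are lost with $Z=\sigma$, because their final feature is $(0,\chi(\sigma x),0)$.

The *adaptive* conveyor draws the $g_\ell$ privately. At step 3 it knows $\bar t$, and it knows $\bar u$, which depends only on the cluster's links. Let $\bar u^\dagger$ be $\bar u$ shifted by $\pi$. The cluster is accepted with probability $\frac{d(\bar u\wedge\bar u^\dagger)}{d\bar u}(\bar t)$. By Lemma A.3, the probability of rejection is
$$\mathbb E\,\mathrm{TV}(\bar u,\bar u^\dagger)\le4e^{-H/(64\mathcal I)}.$$

In addition to $\mathcal O$, reveal every decision, together with $\sigma e^{i\bar t}$ for accepted clusters and $e^{i\bar t}$ for rejected ones. This determines all observed features. Given $\mathcal O$, the phases $\bar t$ of different clusters are independent of each other and of $\sigma$. Each measure $\bar u\wedge\bar u^\dagger$ is invariant under the shift by $\pi$. Hence everything revealed is independent of $\sigma$. It follows that $\mathbb E\Lambda$ is at least the expected fraction of accepted clusters, which is at least $1/2$ for $H=\lceil64\mathcal I\ln8\rceil$.

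The *oblivious* conveyor accepts every cluster and uses $H=\lceil64\mathcal I\ln(8N)\rceil$. With this $H$, the adaptive rule accepts all $N$ clusters of the block with probability at least $1/2$. On this event the two conveyors coincide in the block, and the conditional mean of $|\sigma-\hat Z|^2$ is at least $1$. So again $\mathbb E\Lambda\ge1/2$.

### A.4. Proof of Theorem 3.3

Take zero features, and let $f$ be $\eta$ times a random sign carried by the instance. Every predictor then has risk at least $\eta^2$.

Put $\bar p=1/B\asymp\min\{1,(nJ)^{-1/2}\}$. Let $\ell_0=1$ for adaptive environments and $\ell_0=\ln(em)$ for oblivious ones. It suffices to prove three lower bounds, up to constants.

*The bound $\min\{\bar p,\mu_0\}$.* Combine the bound $\eta^2$ with the sign flip for $p=\min\{\bar p,1/(2m)\}$.

*The bound $\min\{\bar p,(J/V)^{1/3}\}$.* Let $p=\min\{\bar p,c(J/V)^{1/3}\}$ for a small absolute $c>0$. If $p<1/m$, the first bound applies. Otherwise $2H\lesssim p^3V\le c^3J$, so the rotation fits into $J$ evolutions.

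*The bound $\min\{\bar p,J\Gamma/\ell_0\}$.* We may assume $\varepsilon>0$. Let $p_*=(\varepsilon V)^{-2/5}$, so that
$$\varepsilon^{4/5}V^{-1/5}=\varepsilon\sqrt{p_*}=1/(Vp_*^2).$$

- If $p_*\le\mu_0$, use case (a) with $p=\eta^2$ when $\eta^2\ge1/m$, and case (b) with $p=1/(2m)$ otherwise. Then $\mathcal I=1$ and $\Gamma\lesssim\min\{p,\varepsilon\sqrt p\}$.
- If $p_*>\mu_0$, use case (c) with $p=p_*$. Then $\mathcal I\asymp\sqrt p/\varepsilon$ and $\Gamma\le2\varepsilon\sqrt p=2/(Vp^2)$.

In both situations $N\le1/p\le2m$, and so $2L+2H\lesssim\ell_0p/\Gamma$. Let $\delta=\min\{\bar p,cJ\Gamma/\ell_0\}$ for a small absolute $c\in(0,1)$. If $\delta\ge p$, the conveyor with $N=\lfloor\delta/p\rfloor$ fits into $J$ evolutions and has $Np\ge\delta/2$.

If $\delta<p$, one of the earlier bounds applies. In the first situation, $\delta\le\mu_0$. In the second, $\delta\le2J/(V\delta^2)$, so $\delta\le(2J/V)^{1/3}$.

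Finally, consider the constraint on $\mathcal E$. Only the conveyor has a nonzero discrepancy. It is not needed if $\varepsilon=0$, it has $B=1$ if $\beta=0$, and the constraint is void if $\varepsilon\ge2$. $\square$

### A.5. Proof of Proposition 3.4

Let $K_0=\min\{K,m\}$, $p=K_0/m$ and $d=2K_0^2$. With probability $p$, let $\varphi=(e_0\pm e_j)/\sqrt2$, with a uniform sign and a uniform $j\in\{1,\dots,d\}$. Otherwise let $\varphi=0$. Take $w_0=e_0$ and $f=\langle e_0,\varphi\rangle$.

Let $\Pi$ be the projection onto the span of one evolving stage. By sign symmetry, $\mathbb E\Pi$ is diagonal. Its entries with $j\ge1$ are at most $K_0/d\le1/2$.

With probability at least $1/4$, the stage has $M\le2K_0$ nonzero vectors, all with distinct indices. The squared distance from $e_0$ to their span is then $1/(M+1)$. Hence $\|\mathbb E\Pi\|\le1-1/(12K_0)$.

For unit vectors $v,v'$, the hypothesis gives
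$$\langle v,\mathbb EM_kv'\rangle\le\mathbb E\|\Pi v\|\le e^{-1/(24K_0)}.$$
The $M_k$ are independent, so $\|\mathbb Ew_K\|\le e^{-1/24}$. The risk is at least $\frac p2\,\mathbb E(1-\langle e_0,w_K\rangle)^2\ge\frac p2(1-e^{-1/24})^2$. $\square$

## B. Analysis for Relay

We use $\|L\|\le1$ and $Aq(\Sigma)=q(L)A$ throughout. Inequalities between functions of $L$ are checked pointwise on the spectrum, at $\ell\in[0,1]$.

### B.1. Proof of Lemma 4.1

Let $\rho_t=(t/N)g-Av_{t-1}$. Then $v_t=v_{t-1}+\tau A^*\rho_t+\tau\zeta_t$, where the $\zeta_t$ are martingale differences with
$$b\,\mathbb E\|\zeta_t\|^2\le\mathbb E\|\rho_t\|^2+\sigma^2 .$$
Solving the recursion gives
$$\rho_t=\frac1N\sum_{j=0}^{t-1}(I-\tau L)^jg-\tau\sum_{i=1}^{t-1}(I-\tau L)^{t-1-i}A\zeta_i,\qquad g-A\bar v=\frac2{N+1}\sum_{t=1}^N\rho_t. \tag{6}$$

*The mean.* By (6), $\mathbb E(g-A\bar v)=q(L)g$, where
$$q(\ell)=\sum_{j=0}^{N-1}\frac{2(N-j)}{N(N+1)}z^j\le1,\qquad z=1-\tau\ell .$$
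Summation by parts yields
$$\frac{N+1}{2N}\cdot\frac\ell\lambda\,q(\ell)=1-\frac1N\sum_{j=1}^Nz^j .$$
The last average lies in $[0,q(\ell)]$ by Chebyshev's sum inequality. Hence $1-q\le q\ell/\lambda\le2$, which gives $S\preceq Q\preceq3S$.

*The noise.* Let $Y=\sum_t\mathbb E\|\zeta_t\|^2$. We have $\frac1N\sum_{j<t}z^j\le\min\{1,\lambda/\ell\}\le2\lambda/(\ell+\lambda)$ and $\tau\ell\sum_{j<N}z^{2j}\le1$. So (6) gives
$$\sum_t\mathbb E\|\rho_t\|^2\le4N\|Sg\|^2+\tau Y .$$
Since $\tau\le1/2$, it follows that $Y\le N(8\|Sg\|^2+2\sigma^2)/b$. Finally,
$$\xi=\bar v-\mathbb E\bar v=\frac2{N+1}\sum_{i=1}^{N-1}\Big(\tau\sum_{j=0}^{N-1-i}(I-\tau\Sigma)^j\Big)\zeta_i ,$$
and $(\ell+\lambda)\tau\sum_{j<N}z^j\le2$. Therefore $\mathbb E\|(\Sigma+\lambda)\xi\|^2\le16Y/N^2$. $\square$

### B.2. The Hand-Over

**Lemma B.1.** *In the near case, $Au_k=(I-B)g+A\xi$ with $\mathbb E\xi=0$, where*
$$B=\theta Q+(1-\theta)\big(\kappa Q^3+(1-\kappa)Q^r\big),\qquad \mathbb E\|(\Sigma+\lambda)\xi\|^2\le\frac\lambda{12}\big(\kappa\|Sg\|^2+\|Bg\|^2\big).$$

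*Proof.* Put $\delta=256r/(N\lambda)\le1/36$, and note that $\|SA\xi\|^2\le\|(\Sigma+\lambda)\xi\|^2/\lambda$ for every $\xi$.

First consider one run of Boost on a fixed target $g_0$. By Lemma 4.1, the residuals $g_j=g_0-Ap_j$ satisfy $g_j=Qg_{j-1}-A\xi_j$, with martingale differences $\xi_j$. Hence
$$\mathbb E\|Sg_j\|^2\le\Big(1+\frac{128}{N\lambda}\Big)\mathbb E\|Sg_{j-1}\|^2,$$
and so $\mathbb E\|Sg_j\|^2\le2\|Sg_0\|^2$ for $j\le r$. The output satisfies $A\,\mathrm{Boost}(g_0)=(I-B)g_0+A\xi$, where $\xi=\sum_jc_j(\Sigma)\xi_j$ for functions $0\le c_j\le1$. Therefore
$$\mathbb E\|(\Sigma+\lambda)\xi\|^2\le\delta\lambda\|Sg_0\|^2/b. \tag{7}$$

The two targets in (2) add up to $g$, and the two runs share the operator $B$. So $Au^{(i)}=(I-B)g+A\xi^{(i)}$ for every $i$, with $\xi^{(i)}$ centered. Let $x_i=\mathbb E\|(\Sigma+\lambda)\xi^{(i)}\|^2$. The two runs are conditionally independent, so (7) gives $x_1\le\delta\lambda\|Sg\|^2$ and
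$$x_{i+1}\le\delta\lambda\Big(\kappa\,\mathbb E\|SAu^{(i)}\|^2+\mathbb E\|S(g-Au^{(i)})\|^2\Big)\le\delta\lambda\big(\kappa\|Sg\|^2+\|Bg\|^2\big)+\frac{x_i}2 .$$
Since $2^{-(r-3)}=\kappa$, we get $x_{r-2}\le3\delta\lambda(\kappa\|Sg\|^2+\|Bg\|^2)$. $\square$

### B.3. Proof of Lemma 4.2

Write
$$D=(L+\mu)^{-1},\qquad |a|^2=\langle a,Da\rangle,\qquad W=W_k,\qquad \tilde f=W^rf,\qquad e=\tilde f-g .$$
By (1) and $\mu\ge\eta^2$,
$$|f|^2=\min_w\big(\|w\|^2+\|f-Aw\|^2/\mu\big)\le2,\qquad \|f-\tilde f\|^2\le r\langle f,(I-W)f\rangle\le2r\mu. \tag{8}$$
For any function $B$ of $L$ with $0\preceq B\preceq I$, we have $\tilde f-(I-B)g=(I-B)e+B\tilde f$. Convexity of the square gives
$$\Phi_k((I-B)g)\le\Phi_k(g)-\langle e,WBe\rangle+\langle\tilde f,WB\tilde f\rangle. \tag{9}$$

**The far case.** Here $W=I$, and $\Phi_k(g)=\Phi_{k-1}(g)=\|f-g\|^2$. By Lemma 4.1, the noise of $u_k$ satisfies
$$\mathbb E\|A\xi\|^2\le\frac{\mathbb E\|(\Sigma+\mu)\xi\|^2}{4\mu}\le\frac{32\|Sg\|^2}{N\mu}\le\frac12\langle g,Qg\rangle\le\langle e,Qe\rangle+\langle f,Qf\rangle .$$
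By (9) with $B=Q$, the potential grows in expectation by at most $2\langle f,Qf\rangle\le12\mu$.

**The near case: the update.** Let $B$ be as in Lemma B.1. Since $WS=\lambda D$, we have
$$WB\succeq\gamma D\qquad\text{and}\qquad WB\succeq\kappa\lambda S^2D .$$
These imply $\kappa(\lambda/\mu)S^2\preceq2WB$. For $\ell\le\mu$, this follows from the second bound. For $\ell\ge\mu$, the left side is at most $\kappa\lambda^3/(\mu\ell^2)\le\gamma/\ell$, and the first bound applies. Also $(\lambda/\mu)B^2\preceq WB$, because $W\succeq(\lambda/\mu)I$. Lemma B.1 now gives
$$\mathbb E\langle A\xi,WA\xi\rangle\le\frac1\mu\mathbb E\|(\Sigma+\lambda)\xi\|^2\le\frac14\langle g,WBg\rangle\le\frac12\langle e,WBe\rangle+\frac12\langle\tilde f,WB\tilde f\rangle .$$
From $Q\preceq3S$ and $3\lambda D\preceq I/2$, we also get
$$W^{2r+1}B\preceq3\gamma D+27\kappa(\lambda D)^3+(3\lambda D)^r\preceq57\gamma D .$$
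Thus $\langle\tilde f,WB\tilde f\rangle\le114\gamma$ by (8). Combining these bounds with (9),
$$\mathbb E\,\Phi_k(Au_k)\le\Phi_k(g)-\frac\gamma2|e|^2+171\gamma. \tag{10}$$

**The near case: the change of features.** Let primes refer to generation $k-1$. Rotating $\varphi_{k-1}$ does not change $L'$. We may therefore assume that $E=A-A'$ has operator norm at most $\varepsilon$, passing to a limit if the infimum in Definition 3.1 is not attained. We have
$$D'-D=D\,(EA'^*+AE^*)\,D' .$$
Moreover $\|A^*Da\|\le|a|$ and $\|Da\|\le|a|/\sqrt\mu$, and likewise with primes. Hence, for all $a,b\in L^2(P)$,
$$|\langle a,(D'-D)b\rangle|\le\frac{2\varepsilon}{\sqrt\mu}\,|a|\,|b|' .$$
Taking $a=b$ and using $2\varepsilon\le\sqrt\mu$ shows that $|b|'\le2|b|$.

Next, $W-W'=(\mu-\lambda)(D'-D)$. The operator $W$ contracts $|\cdot|$, and $W'$ contracts $|\cdot|'$. The identity $W^j-W'^j=\sum_{i<j}W^i(W-W')W'^{\,j-1-i}$ therefore gives
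$$|\langle a,(W^j-W'^j)b\rangle|\le4j\varepsilon\sqrt\mu\,|a|\,|b| .$$
Apply this to the expansion $\Phi_k(g)=\langle g,Wg\rangle-2\langle g,W^{r+1}f\rangle+\langle f,W^{2r+1}f\rangle$, and use $|g|\le|e|+|f|$:
$$\Phi_k(g)-\Phi_{k-1}(g)\le4\varepsilon\sqrt\mu\big(|e|+(r+2)|f|\big)^2\le\frac\gamma2|e|^2+16(r+2)^2\varepsilon\sqrt\mu. \tag{11}$$
Adding (10) and (11) proves the first claim. Since $\gamma D\preceq W$, inequality (11) also gives $\Phi_k(g)\le2\Phi_{k-1}(g)+2\Delta$.

**The deployed model.** In either case, let $Q_\mu$ and $\xi$ be given by Lemma 4.1 for $h_k$. Then
$$f-Ah_k=(f-\tilde f)+Q_\mu\tilde f+(I-Q_\mu)e-A\xi .$$
By (8), the first two terms have squared norms at most $2r\mu$ and $6\mu$. The third has squared norm at most $\Phi_k(g)$, because $0\preceq I-Q_\mu\preceq LD\preceq W$. For the last term, $W\succeq(\lambda/\mu)I$ and $N\lambda\ge128$ give
$$\mathbb E\|A\xi\|^2\le\frac{32\|\mu Dg\|^2}{N\mu}\le\frac{64(\|e\|^2+2\mu)}{N\mu}\le\Phi_k(g)+\mu .$$
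This proves the second claim. $\square$

### B.4. Proof of Theorem 4.3

Consider the labeled fit with $N_0\ge(m+T)/2$ steps and any $\nu\ge\max\{\eta^2,2/N_0\}$. Lemma 4.1 applies with $g=f$ and $\sigma^2=1/\beta$. It gives $Az_k=(I-Q_\nu)f+A\xi$, where
$$\|Q_\nu f\|^2\le6\nu,\qquad\mathbb E\|A\xi\|^2\le\frac{128+32/\beta}{4\nu N_0}\le\frac{80}{n\nu}. \tag{12}$$
By (8), $\Phi_k((I-Q_\nu)f)\le4r\mu+12\nu$.

Let $a_k=\mathbb E\Phi_k(A_kw_k)$. By (1) and (8), $a_0\le6r\mu$. The noise of $z_k$ is centered and conditionally independent of $u_k$. Convexity and Lemma 4.2 therefore give
$$a_k\le(1-s)(a_{k-1}+\Delta)+s(4r\mu+12\nu)+\frac{80s^2}{n\nu},$$
where the last two terms are absent if $s=0$. Thus $a_k\lesssim r\mu+J\Delta$ for $s=0$ and $J=K$, and $a_k\lesssim r\mu+J\Delta+(nJ)^{-1/2}$ for $s=1/J$. By Lemma 4.2, the risk of $h_k$ obeys the same bounds.

It remains to show that $r\mu+J\Delta\lesssim r^4\Psi(J)$. We have
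$$\lambda_0\asymp r^3/m,\qquad\mu\asymp r^3\mu',\qquad\kappa\lesssim m/(m+T)+1/K .$$
In the near case, $\Delta\lesssim\kappa\lambda_0^3/\mu^2+r^2\varepsilon\sqrt\mu$ and $\varepsilon\sqrt{\mu'}\le\mu'$. In the far case, $\Delta\lesssim r^3\mu'$ and $\mu'\lesssim\varepsilon\sqrt{\mu'}$. Using $J\le K$ and $m\mu'\ge1$, both cases give
$$r\mu+J\Delta\lesssim r^4\Big(\mu'+\frac J{V\mu'^2}+J\min\{\mu',\varepsilon\sqrt{\mu'}\}\Big).$$

Recall that $p_*=(\varepsilon V)^{-2/5}$ satisfies $\varepsilon\sqrt{p_*}=1/(Vp_*^2)=\varepsilon^{4/5}V^{-1/5}$, where all three are read as $0$ if $\varepsilon=0$. Note also that $1/(V\mu_0^2)\le\mu_0$. We bound the three terms in turn.

- By definition, $\mu'\le\mu_0+(J/V)^{1/3}$.
- Next, $J/(V\mu'^2)\le(J/V)^{1/3}+J\min\{1/(V\mu_0^2),1/(Vp_*^2)\}\le(J/V)^{1/3}+J\Gamma$.
- If $\mu'=\mu_0$, then $\min\{\mu',\varepsilon\sqrt{\mu'}\}\le\Gamma$. Otherwise $\mu_0<\mu'\le p_*$, so $\varepsilon\sqrt{\mu'}\le1/(Vp_*^2)\le\Gamma$.

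Their sum is at most $2\Psi(J)$. $\square$

## C. Proof of Theorem 3.2

The zero predictor has risk at most $1$. If $m<2r^2$, then $r^4\Psi(J)\ge1$, so this predictor achieves the bounds of Theorem 4.3. Those bounds are therefore attainable for every $m$. For $n\ge1$, the fit (12) on the last generation, with $\nu=\max\{\eta^2,4/\sqrt n\}$, has risk $\lesssim\eta^2+n^{-1/2}$.

If $n=0$, apply Theorems 3.3 and 4.3 with $J=K$ and $s=0$.

Otherwise, let $J_*>0$ be the solution of $\Psi(J_*)=(nJ_*)^{-1/2}$, and call this common value $\delta$. Then
$$\delta=\mu_0+(nV\delta^2)^{-1/3}+\Gamma/(n\delta^2).$$
So $\delta$ lies between the largest of these three terms and three times that term, which gives $\delta\asymp\Psi_\infty$. Let $\delta_*=\min\{n^{-1/2},\Psi(K),\delta\}$, so that $\mathcal R\asymp\eta^2+\min\{1,\delta_*\}$. There are three cases.

- If $J_*\ge K$, then $\delta_*=\Psi(K)\le(nK)^{-1/2}$. Apply Theorem 3.3 with $J=K$, and Theorem 4.3 with $s=0$.
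- If $J_*\le1$, then $\delta_*=n^{-1/2}\le\Psi(1)$. Apply Theorem 3.3 with $J=1$. For the upper bound, use the fit (12) if $n\ge1$ and the zero predictor otherwise.
- If $1<J_*<K$, then $\delta_*=\delta$. Apply Theorem 3.3 with $J=\lceil J_*\rceil\le2J_*$, and Theorem 4.3 with $J=J_*$ and $s=1/J_*$.

In each case $\mathcal R\lesssim R^{\rm ad}\lesssim r^4\mathcal R$, and the oblivious lower bound loses at most the factor $\ln(em)$. The statements about $\mathcal E$ follow from $\mathcal E_{\rm sp}\le\mathcal E$ and the last sentence of Theorem 3.3. $\square$
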